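# How Many Posterior Draws Does an Empirical Bayes Choice Require?

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiple-chain importance sampling estimates a marginal likelihood as a function of a hyperparameter, and the empirical Bayes choice is read off from the estimated surface. We ask how much simulation is needed when only the choice is wanted. The priors form an $r$-parameter exponential family over the unit cube, and the posterior absolute means of the sufficient statistics are at most $Q$. A procedure may draw from any posterior but may not evaluate the likelihood. For two hyperparameters, we show that the worst-case number of draws needed to come within a factor $e^{-\epsilon}$ of the largest marginal likelihood, with probability $1-\delta$, has exact order $Q\log Q\,\epsilon^{-2}\log(1/\delta)$. A procedure that allocates its draws in advance needs at least order $Q\log^2Q\,\epsilon^{-2}$, even when the likelihood is nearly constant. The upper bound comes from a new elimination scheme, which finds a near-maximum on a planar lattice from noisy differences without letting errors accumulate across scales. For $r\ge3$ the order is $Q^{r/2}\epsilon^{-2}\log(1/\delta)$, provided that $\epsilon^{-2}\log(1/\delta)\ge\log Q$. The same orders count the tours needed from regenerative Markov chains with a constant regeneration probability.

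*Key words and phrases:* Best-arm identification, empirical Bayes, importance sampling, minimax sample size, regenerative simulation.

## 1 Introduction

The empirical Bayes method selects a prior from a family $\{p_h,\ h\in\mathcal H\}$ by maximizing the marginal likelihood $m_h=\int\ell(x)p_h(x)\,\mu(dx)$, where $\ell$ is the likelihood. Often $m_h$ is intractable but the posteriors $\pi_h=\ell p_h/m_h$ can be sampled. One can then run Markov chains at skeleton points $h_1,\dots,h_k$ and use the identity

$$\frac{m_h}{m_{h_1}}=\sum_{l=1}^k d_l\,E_{\pi_{h_l}}\!\left[\frac{p_h(X)}{\sum_{s=1}^kp_{h_s}(X)}\right],\qquad d_l=\frac{m_{h_l}}{m_{h_1}}. \tag{1.1}$$

Tan, Doss and Hobert (2015), building on Buta and Doss (2011), estimate the $d_l$ and the expectations in two stages and obtain standard errors by regeneration. They observe that accuracy matters most near the maximizer, and they choose the weights in (1.1) for this reason. The simulation itself, however, is spread evenly over a two-dimensional grid. How many draws does the maximization really need, and is anything lost by allocating them in advance?

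We study these questions for exponential families of priors. Let $\mathcal H=[0,1]^r$ and

$$p_h(x)=p_0(x)\exp\{h^\top S(x)-A(h)\}, \tag{1.2}$$

where $S=(S_1,\dots,S_r)$ and the continuous function $A$ are known. The density $p_0$ may be improper. We assume that all the posteriors are proper and that, for a known $Q$,

$$E_{\pi_h}|S_i|\le Q\qquad\text{for } h\in\mathcal H,\ i=1,\dots,r. \tag{1.3}$$

Typically $Q$ grows with the size of the model (see Section 4). No smoothness or unimodality is assumed beyond what (1.2) and (1.3) imply.

A *procedure* repeatedly chooses a point $h$, in the light of what it has seen, and receives a new draw from $\pi_h$. It eventually stops and reports a point $\hat h$. It cannot evaluate $\ell$. This is the model of Kong et al. (2003), and it includes estimators based on (1.1), from which the likelihood has cancelled. The procedure *succeeds* if $m_{\hat h}\ge e^{-\epsilon}\max_hm_h$. Let $N_r(Q,\epsilon,\delta)$ be the infimum of the numbers $N$ with the following property: for every family (1.2), some procedure succeeds with probability at least $1-\delta$, using at most $N$ draws on average, for every likelihood satisfying (1.3). Put

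$$\Lambda_1(Q)=Q,\qquad\Lambda_2(Q)=Q\log Q,\qquad\Lambda_r(Q)=Q^{r/2}\quad(r\ge3).$$

For large $Q$, $\epsilon\le1/5$ and $\delta\le1/8$, we show that $N_r$ has exact order $\Lambda_r(Q)\epsilon^{-2}\log(1/\delta)$. When $r\ge3$ this requires $\epsilon^{-2}\log(1/\delta)\ge\log Q$. When $r\ge2$, a design fixed in advance needs at least order $\Lambda_r(Q)\log Q\,\epsilon^{-2}$ draws. These orders have a simple interpretation. A good skeleton has the structure of a lattice of side $\sqrt Q$. For a random walk on that lattice, $\Lambda_r$ is the order of the largest hitting time and, when $r\ge2$, $\Lambda_r\log Q$ is the order of the cover time (Levin and Peres, 2017, Chapters 10 and 11).

Several lines of earlier work bear on the problem. Doss and Park (2018) obtain the limiting distribution of a Monte Carlo maximizer for a fixed model. Papaspiliopoulos et al. (2026) prove uniform consistency of an estimator based on (1.1) and propose an iterative design. Micaletto (2026) gives finite-sample upper and lower bounds for a single ratio of normalizing constants in terms of effective resistance. For one parameter, Harris and Kolmogorov (2024) estimate the whole curve with nearly optimally many draws; see also Guo et al. (2026). We include $r=1$ only for completeness. None of these papers determines the cost of global maximization in several parameters.

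The closest algorithmic work concerns the best of $k$ independent arms. There, median elimination (Even-Dar et al., 2006) removes the factor $\log k$ paid by simultaneous estimation, and it is optimal (Mannor and Tsitsiklis, 2004). Its analysis uses the fact that discarding half of the arms halves the cost of comparing the rest. In our problem only differences between neighbors are observed, and on a planar lattice every length scale contributes equally to the variance (Barooah and Hespanha, 2007). Discarding half of the sites then saves almost nothing, because the survivors must still be compared across the whole square. General bounds for linear bandits (Katz-Samuels et al., 2020) involve a Gaussian width. For a flat surface on a lattice of side $L$, the width comes from the maximum of a Gaussian free field (Bolthausen et al., 2001) and leads to a cost of $L^2\log^2L$. Our main contribution is a method whose cost is of order $L^2\log L$.

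Section 2 solves the lattice problem. Section 3 reduces empirical Bayes selection to it and states the minimax results. Section 4 checks our assumptions for a variable selection model, and Section 5 discusses limitations. The remaining proofs are in the Appendix. Throughout, $c$ and $C$ are positive constants that depend at most on $r$ and may change from line to line.

## 2 Finding a Maximum on a Lattice from Noisy Differences

Let $V=\{0,\dots,L-1\}^r$ with $L=2^D$, and let $f\colon V\to\mathbb R$ be unknown. For neighbors $u,v$ and an integer $n\ge1$, a *measurement of precision $n$* costs $n$ and returns $f(v)-f(u)+\xi$, where

$$E\big(e^{\lambda\xi}\mid\text{past}\big)\le e^{\lambda^2/n}\qquad\text{for }|\lambda|\le n. \tag{2.1}$$

Any variable satisfying (2.1) obeys

$$P(|\xi|>t\mid\text{past})\le2e^{-nt^2/4}\qquad\text{for }0<t\le1. \tag{2.2}$$

Fix a maximizer $x^*$ of $f$, and call $f(x^*)-f(x)$ the *loss* of the site $x$. We want a site with loss at most $\epsilon\in(0,1]$, with probability at least $1-\delta$, where $\delta\le1/e$. A dyadic cube of side $2^i$ is said to have *level* $i$.

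### 2.1 The Case Where $r\ne2$

Here a knockout tournament with varying accuracy suffices (compare Feige et al., 1994). Two sites in a cube of level $i$ are joined by a path of at most $r2^i$ edges. Measuring each edge with precision $nr2^i$ estimates their difference with an error satisfying (2.1), at a cost of at most $r^2n4^i$.

Each site is the champion of its own cube of level 0. For $i=1,\dots,D$, the champion of a cube of level $i$ is chosen among the champions of its $2^r$ children, by comparing each of them with the first and taking the largest estimate. Let $a_i=i$ if $r\ge3$ and $a_i=D+1-i$ if $r=1$. By (2.2), we can take $n\le Ca_i^5\epsilon^{-2}\log(1/\delta)$ so that all comparisons in a given cube are accurate to $\epsilon/(4a_i^2)$, except with probability $\delta/(2a_i^2)$.

Apply this to the cubes containing $x^*$. With probability at least $1-\delta$, the final loss is at most $\sum_i\epsilon/(2a_i^2)\le\epsilon$. The total cost is at most

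$$C\epsilon^{-2}\log(1/\delta)\sum_{i=1}^Da_i^5\,2^{r(D-i)}4^i .$$

The sum is $O(L^2)$ if $r=1$ and $O(L^r)$ if $r\ge3$.

### 2.2 The Case Where $r=2$

In the plane all levels are equally expensive. A tournament that allows a loss of $\epsilon/D$ at each of $D$ levels therefore costs at least order $D^3L^2\epsilon^{-2}$. We will reduce $D^3$ to $D$.

The idea is to rank squares cheaply, by their best known sites, and to search only the top few thoroughly. If the square containing $x^*$ is among them, the loss accumulated in it so far is erased. If it is not, then a randomly chosen top square is already about as good, and its best known site can skip many levels of the tournament.

We need two tools. Write $\bar f(B)$ for the average of $f$ over a square $B$. If $\theta$ is a flow from a probability distribution $\alpha$ to another, $\alpha'$, then the sum over edges of $\theta_e$ times the increment of $f$ along $e$ equals $\int f\,d\alpha'-\int f\,d\alpha$.

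**Links.** Let $x\in B$, where $B$ has level $i$. Let $\theta$ be the average, over $y\in B$, of a unit flow along a shortest path from $y$ to $x$. Then $\sum_e|\theta_e|\le2^{i+1}$. Measure each edge $e$ with $\theta_e\neq0$ at precision $n_e=\lceil n2^{i+1}|\theta_e|\rceil$. We have $\sum_e\theta_e^2/n_e\le1/n$ and $n|\theta_e|\le n_e$, so the resulting estimate of $f(x)-\bar f(B)$ has an error satisfying (2.1). We call this a *link of precision $n$*. It costs at most $6n|B|$.

**The survey.** Measure every edge of $V$ once with precision $n$, at a cost of at most $2nL^2$. Let $B$ have level $i<D$. The uniform distribution on its parent is an average of four translates of the uniform distribution on $B$. Slide each translate onto $B$, first horizontally and then vertically, and average the four flows. This gives a flow $\theta^B$, supported in the parent, with $|\theta^B_e|\le2^{-i}$.

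Adding these flows along the ancestry of $B$ yields an estimate $\hat f(B)$ of $\bar f(B)-\bar f(V)$. Denote its error by $W(B)$, with $W(V)=0$. Suppose that $B'$ is the ancestor of $B$ that is $m$ levels higher. Then $W(B)-W(B')=\sum_e\vartheta_e\xi_e$, where $\vartheta$ is a sum of $m$ of the flows. If the smallest proper ancestor of $B$ containing the edge $e$ has level $l+1$, then $|\vartheta_e|\le2^{1-l}$, and there are at most $2\cdot4^{l+1}$ such edges. Hence $|\vartheta_e|\le2$ and $\sum_e\vartheta_e^2\le32m$, and (2.1) gives

$$P\big(|W(B)-W(B')|>t\big)\le2\exp\{-nt^2/(128m)\}\qquad\text{for }0<t\le1. \tag{2.3}$$

A single survey thus serves all scales at once.

We now construct, by induction on $D$, a method of cost at most

$$K(D+1)4^D\epsilon^{-2}\log(1/\delta), \tag{2.4}$$

for all $\epsilon$ and $\delta$, where $K$ is an absolute constant. For $D$ below an absolute constant $D_0$, link every site to $V$ with precision $\lceil16\epsilon^{-2}\log(2\cdot4^D/\delta)\rceil$ and report the site with the largest estimate. This meets (2.4) if $K$ is large. From now on $D\ge D_0$.

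**The schedule.** Let $b=\lceil\sqrt D\,\rceil$ and $T=\lceil D/b\rceil$, so that $T\le b$ and $Tb\le2D$. For $0\le j<T$, a *$j$-square* is a square of level $D-jb$. The $T$-squares are the single sites. For $1\le j<T$, let $s_j$ be the largest power of two dividing $j$, and put

$$j^-=j-s_j,\qquad w_j=T/s_j\in(1,b].$$

The map $j\mapsto j^-$ deletes the lowest nonzero binary digit of $j$, as in the data structure of Fenwick (1994). At most $T/s$ indices have $s_j=s$, and the values $s_j$ are distinct along any orbit $j,\ j^-,\ (j^-)^-,\dots$. Therefore

$$\sum_{j=1}^{T-1}w_j^{-2}\le2,\qquad\text{and}\qquad\sum w_j^{-1/4}\le7\ \text{ along any orbit.} \tag{2.5}$$

Define

$$\eta=\epsilon/35,\qquad\eta_j=\eta w_j^{-1/4},\qquad\delta_j=\delta w_j^{-2}/10,\qquad\rho_j=w_j^{-4}/40000 .$$

Each $j^-$-square contains $M_j=4^{s_jb}$ of the $j$-squares. Put $k_j=\lceil\rho_jM_j\rceil$. We choose $D_0$ so that $4^b\ge40000\,b^4$ for all $D\ge D_0$. Then $\rho_jM_j\ge1$, and so $k_j\le2\rho_jM_j$.

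**The method.** Let $C_1$ be a large absolute constant, and put

$$n_1=\lceil C_1D\epsilon^{-2}\log(1/\delta)\rceil,\qquad n_2=\lceil C_1b\,\epsilon^{-2}\log(1/\delta)\rceil .$$

Begin with a survey of precision $n_1$. To *score* a site $x$ in a square $B$, make a new link of precision $n_2$ and add $\hat f(B)$. The score equals

$$f(x)-\bar f(V)+W(B)+\text{link error}. \tag{2.6}$$

Declare every $T$-square *solved*, with its only site as its solution. Then, for $j=T-1,\dots,0$, carry out three steps.

1. *Short step.* In each $j$-square, score the solution of every solved $(j+1)$-square in that $(j+1)$-square. Nominate the site with the highest score to the $j$-square. If there is no such site, nominate any site of the $j$-square.
2. *Election.* In each $j$-square, score all of its nominees. The one with the highest score is its *representative*, and that score becomes the score of the square. If $j=0$, report the representative and stop.
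3. *Long step.* In each $j^-$-square, select the $k_j$ highest-scoring $j$-squares. Choose one of these uniformly at random, and nominate its representative to the $j^-$-square. Then solve each of the $k_j$ selected squares by a recursive call, with new measurements, accuracy $\eta_j$ and error probability $\delta_j$.

**The probability of failure.** Let $B_j$ be the $j$-square containing $x^*$. We exclude three kinds of event.

First, suppose that for some $j<T$ there is a $(j+1)$-square $B\subset B_j$ for which $|W(B)-W(B_j)|$, or the link error in the short step, exceeds $\eta$. Since $D\ge b^2/4$, (2.2) and (2.3) bound the probability of this by $4T4^b\delta^{cC_1b}$. That is at most $\delta/10$ for large $C_1$.

Second, suppose that a link error in the final election exceeds $\eta$. An election has at most $T$ nominees, so this also has probability at most $\delta/10$.

Third, for $1\le j<T$, call a $j$-square $B\subset B_{j^-}$ *faulty* if $|W(B)-W(B_{j^-})|$, or some link error in the election in $B$, exceeds $\eta_j$. We have $D/(s_jb)\ge w_j/2$ and $b/\sqrt{w_j}\ge\sqrt b$. Thus each such square is faulty with probability at most

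$$2\delta^{cC_1\sqrt{w_j}}+2b\,\delta^{cC_1\sqrt b}\le\rho_j\delta_j ,$$

where the inequality holds for a large absolute $C_1$ because $1<w_j\le b$ and $\delta\le1/e$. The random choice in the long step is made after the faulty squares are determined. So the square chosen in $B_{j^-}$ is faulty with probability at most

$$E(\text{number of faulty squares})/k_j\le M_j\rho_j\delta_j/k_j\le\delta_j .$$

We exclude the events that $B_j$ is faulty, that the chosen square is faulty, and that a recursive call is made on $B_j$ and fails. By (2.5), their total probability over all $j$ is at most $3\sum_j\delta_j\le6\delta/10$. The three kinds of event together have probability less than $\delta$.

**The loss.** Suppose that none of the excluded events occurs. Let $j_0\ge1$ be the smallest index for which $B_{j_0}$ is solved; it exists because $B_T$ is solved. The solution has loss at most $\eta$. By (2.6), the short step then gives $B_{j_0-1}$ a nominee with loss at most $5\eta$.

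Now let $1\le j<j_0$, and suppose that $B_j$ has a nominee with loss at most $\lambda$. Put $\kappa=W(B_{j^-})-\bar f(V)$. Because $B_j$ is not faulty, its score is at least $f(x^*)-\lambda+\kappa-2\eta_j$. Because $B_j$ is not solved, it was not selected, so the randomly chosen square scores at least as much. That square is not faulty, so its representative has loss at most $\lambda+4\eta_j$. This representative is a nominee of $B_{j^-}$.

Follow the orbit of $j_0-1$ down to 0. By (2.5), $B_0=V$ has a nominee with loss at most $5\eta+28\eta$. The final election loses at most a further $2\eta$. The reported site therefore has loss at most $35\eta=\epsilon$.

**The cost.** Each site lies under at most $T$ links made in short steps and at most $2T$ links made in elections. So the survey and the links cost at most

$$(2n_1+18Tn_2)4^D\le C_2D4^D\epsilon^{-2}\log(1/\delta),$$

with $C_2$ independent of $K$. The recursive calls at index $j$ are made on squares of level at most $D-1$, which cover at most $2\rho_j4^D$ sites. Also $\log(1/\delta_j)\le4w_j\log(1/\delta)$. By the induction hypothesis and (2.5), these calls cost at most

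$$KD4^D\epsilon^{-2}\log(1/\delta)\sum_j\frac{8\cdot35^2}{40000}\,w_j^{-5/2}\le\tfrac12KD4^D\epsilon^{-2}\log(1/\delta).$$

Taking $K\ge2C_2$ gives (2.4) and completes the induction.

The results of this section are collected below.

**Theorem 1** *Suppose that (2.1) holds, $0<\epsilon\le1$ and $0<\delta\le1/e$. There is a method that, for every $f$, reports a site with loss at most $\epsilon$ with probability at least $1-\delta$. Its cost never exceeds $C\epsilon^{-2}\log(1/\delta)$ times $L^2$ if $r=1$, $L^2\log(2L)$ if $r=2$, and $L^r$ if $r\ge3$.*

## 3 The Cost of the Empirical Bayes Choice

Return to (1.2) and (1.3), with $Q\ge2$. Let

$$\psi(h)=\log\int e^{h^\top S}\ell p_0\,d\mu .$$

Then $\psi$ is convex and $\log m_h=\psi(h)-A(h)$.

### 3.1 Reduction to the Lattice Problem

A regular grid in $\mathcal H$ can be a poor skeleton, because the posterior may change abruptly between grid points. We use instead the approximate image of a grid under the proximal map of $\psi$. This parametrization goes back to Minty (1962), and it parallels Dudley's (1974) approximation of convex bodies.

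Let $L$ be the smallest power of two with $L-1\ge3\sqrt Q$, and let $k=L^r$. A *cell* is the set of $2^r$ vertices of a unit cube of $V$. Given points $h_v\in\mathcal H$ for $v\in V$, let $\Delta_\sigma$ be the convex hull of $\{h_v:v\in\sigma\}$ for each cell $\sigma$.

**Lemma 1** *From at most $Ck\log(Q/\delta)$ draws one can compute points $h_v$ and vectors $g_\sigma$ such that the sets $\Delta_\sigma$ cover $\mathcal H$ and the following holds with probability at least $1-\delta$: for every cell $\sigma$, the function $\psi(h)-g_\sigma^\top h$ varies by at most $C_0$ on $\Delta_\sigma$. The constant $C_0$ depends only on $r$.*

The proof is in the Appendix. Call the skeleton *good* if the stated event occurs. Fix a cell of a good skeleton, and write

$$\nu_h=\exp\{h^\top(S-g_\sigma)\},\qquad Z(h)=\int\nu_h\,\ell p_0\,d\mu=\exp\{\psi(h)-g_\sigma^\top h\}.$$

Condition (2.1) calls for unbiased estimates of differences of $\log m_h$. The logarithm of an ordinary bridge estimate is biased, and such biases can add up along a path. We avoid this by combining Bennett's (1976) identity with Huber's (2017) gamma scheme.

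For $a,a'\in\Delta_\sigma$, let $\alpha=E_{\pi_a}\min(1,\nu_{a'}/\nu_a)$, and define $\alpha'$ by interchanging $a$ and $a'$. Then

$$Z(a)\alpha=Z(a')\alpha'=\int\min(\nu_a,\nu_{a'})\,\ell p_0\,d\mu\ \ge\ \frac{Z\big((a+a')/2\big)^2}{Z(a)+Z(a')},$$

where the last step is the Cauchy–Schwarz inequality. Hence $\alpha,\alpha'\ge\alpha_0:=e^{-2C_0}/2$.

Draw repeatedly from $\pi_a$, accepting each draw with probability $\min(1,\nu_{a'}/\nu_a)$, until there have been $n$ acceptances. Attach an independent standard exponential variable to every draw, and let $\tau$ be their sum. Obtain $\tau'$ in the same way from $\pi_{a'}$. By Poisson thinning, $\alpha\tau$ and $\alpha'\tau'$ are independent Gamma$(n,1)$ variables. So $\log(\tau'/\tau)=\log\{Z(a')/Z(a)\}+\xi$, where, for $|\lambda|\le n/2$,

$$Ee^{\lambda\xi}=\frac{\Gamma(n+\lambda)\Gamma(n-\lambda)}{\Gamma(n)^2}=\prod_{i\ge0}\Big(1-\frac{\lambda^2}{(n+i)^2}\Big)^{-1}\le e^{3\lambda^2/n}. \tag{3.1}$$

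Adding the known quantity $g_\sigma^\top(a'-a)-A(a')+A(a)$ gives an estimate of $\log(m_{a'}/m_a)$ with the same error. We call this a *comparison of order $n$*. It requires $2n$ acceptances.

Within a single cell, the estimator based on (1.1) does what we need.

**Lemma 2** *Fix a cell $\sigma$ of a good skeleton, and let $\epsilon\le1$ and $\delta\le1/e$. There is an $n\le C\epsilon^{-2}\log(1/\delta)$ such that $2^r$ comparisons of order $n$ and $2^rn$ further draws produce a point $y\in\Delta_\sigma$ with $m_y\ge e^{-\epsilon}\max_{\Delta_\sigma}m_h$, with probability at least $1-\delta$.*

The complete procedure has three parts.

1. Construct the skeleton by Lemma 1, with error probability $\delta/4$.
2. Assign to each $v\in V$ the cell whose lowest vertex has coordinates $\min(v_i,L-2)$. This cell contains $v$, and every cell is assigned to some site. Apply Lemma 2 to it, with parameters $\epsilon/2$ and $\delta/4$, to get a point $y_v$.
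3. Apply Theorem 1 to $f(v)=\log m_{y_v}$, with parameters $\epsilon/2$ and $\delta/4$, and report the corresponding $y_v$.

In part 3, a measurement of precision $n$ on the edge $(u,v)$ is the sum of three comparisons of order $9n$, along $y_u\to h_u\to h_v\to y_v$. Each of these pairs lies in a common $\Delta_\sigma$, and (3.1) gives (2.1).

Only one application of Lemma 2 has to succeed, namely the one in a cell containing a maximizer of $m_h$. Thus the procedure fails with probability at most $3\delta/4$.

The number of acceptances required is at most a nonrandom $M\le C\Lambda_r(Q)\epsilon^{-2}\log(1/\delta)$, which we may take to exceed $4\log(4/\delta)$. Abandon the procedure if the comparisons use more than $\lceil2M/\alpha_0\rceil$ draws. On a good skeleton every draw is accepted with conditional probability at least $\alpha_0$, so by the Chernoff bound this happens with probability at most $e^{-M/4}\le\delta/4$. Adding the draws used in Lemmas 1 and 2 proves the upper bound in the next theorem.

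### 3.2 Minimax Results

**Theorem 2** *There are constants $c$, $C$ and $Q_0$, depending only on $r$, such that for $Q\ge Q_0$, $0<\epsilon\le1/5$ and $0<\delta\le1/8$,*

$$c\,\Lambda_r(Q)\,\frac{\log(1/\delta)}{\epsilon^2}\ \le\ N_r(Q,\epsilon,\delta)\ \le\ C\left\{\Lambda_r(Q)\,\frac{\log(1/\delta)}{\epsilon^2}+Q^{r/2}\log Q\right\}.$$

*The two sides have the same order if $r\le2$, and also if $r\ge3$ and $\epsilon^{-2}\log(1/\delta)\ge\log Q$. In particular, $N_2(Q,\epsilon,\delta)\asymp Q\log Q\,\epsilon^{-2}\log(1/\delta)$.*

Say that a procedure has a *fixed design* if the number of draws and the points at which they are taken are chosen, possibly at random, before any draw is seen. A two-stage scheme with a prescribed skeleton and prescribed sample sizes has a fixed design, whatever weights it uses.

**Theorem 3** *Let $r\ge2$, and let $Q$, $\epsilon$ and $\delta$ be as in Theorem 2. There is a family (1.2), with $S\in[0,Q]^r$, for which the following holds. Any procedure with a fixed design that succeeds with probability at least $1-\delta$ whenever $1\le\ell\le e^{5\epsilon}$ uses at least $c\,\Lambda_r(Q)\log Q\,\epsilon^{-2}$ draws on average.*

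The lower bounds are proved in the Appendix. In Theorem 3 every posterior is within a factor $e^{5\epsilon}$ of its known prior, so the overlaps between posteriors are essentially known beforehand. The extra logarithm is therefore not the price of finding a skeleton. It is the price of not following the evidence about where the maximum lies.

### 3.3 Regenerative Markov Chains

Suppose that exact draws are replaced by Markov transition functions $K_h$, with invariant distributions $\pi_h$, that satisfy

$$K_h(x,\cdot)\ge s\,\omega_h(\cdot)\qquad\text{for all }x\text{ and }h. \tag{3.2}$$

Here $s\in(0,1]$ is a constant and the $\omega_h$ are probability measures. A procedure may run any $K_h$ as a black box, from any state. It observes the resulting states and the regeneration indicators (Mykland et al., 1995).

**Corollary 1** *Over likelihoods satisfying (1.3) and chains satisfying (3.2), the minimax expected number of transitions lies between $N_r/s$ and $2N_r/s$. For $r=2$, in the range of Theorem 2, it has exact order $s^{-1}Q\log Q\,\epsilon^{-2}\log(1/\delta)$.*

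*Proof.* Write $K_h=s\omega_h+(1-s)G_h$. The last state of a complete tour has distribution $\sum_{i\ge0}s(1-s)^i\omega_hG_h^i$, which is $\pi_h$ (Murdoch and Green, 1998). Waiting for a regeneration and then completing a tour takes $2/s$ transitions on average, and this gives the upper bound. For the lower bound, take $K_h(x,\cdot)=(1-s)\delta_x+s\pi_h$. By Wald's identity, a procedure that makes $N$ transitions on average can be simulated from $sN$ exact draws on average. $\square$

## 4 Illustration on a Model for Variable Selection

Consider the regression model in Section 4.1 of Tan, Doss and Hobert (2015), with $m$ observations and $q$ centered, linearly independent predictors. Each predictor enters with probability $w$, and the coefficients of the $q_\gamma$ predictors in model $\gamma$ have Zellner's $g$-prior. The prior of $(\gamma,\sigma,\beta_0,\beta_\gamma)$ depends on $(w,g)$ through

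$$(1-w)^q\exp\left\{q_\gamma\log\frac{w}{(1-w)\sqrt g}-\frac{\|X_\gamma\beta_\gamma\|^2}{2g\sigma^2}\right\}.$$

Let $h_1=\log\{w/((1-w)\sqrt g)\}-t_0$ and $h_2=2-2g_0/g$, for fixed $t_0$ and $g_0>0$. The unit square then corresponds to $g_0\le g\le2g_0$ and a unit range of the adjusted log odds. The family has the form (1.2), with $S_1=q_\gamma$ and $S_2=\|X_\gamma\beta_\gamma\|^2/(4g_0\sigma^2)$.

Put $\kappa=g/(1+g)$, and let $R_\gamma^2$ be the coefficient of determination. The conjugate posterior gives

$$E\left(\frac{\|X_\gamma\beta_\gamma\|^2}{\sigma^2}\,\Big|\,\gamma,y\right)=\kappa q_\gamma+\frac{\kappa^2R_\gamma^2(m-1)}{1-\kappa R_\gamma^2}\le g(q+m).$$

So (1.3) holds with $Q=q+m$. For every data set, $O\{(q+m)\log(q+m)\,\epsilon^{-2}\log(1/\delta)\}$ exact posterior draws suffice to find a globally $\epsilon$-optimal $(w,g)$ in such a window, with probability at least $1-\delta$. Our lower bounds concern the whole class (1.2)–(1.3), and we do not claim them for this particular likelihood.

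## 5 Discussion

The constants in our upper bound are very large. The method establishes what is attainable, and it is not offered as a practical algorithm. The lower bounds do not cover methods that evaluate the likelihood or use its algebraic form. For $r\ge3$ we have not determined whether the term $Q^{r/2}\log Q$, which pays for the skeleton, is necessary.

The planar method uses a number of stages that grows with $Q$. Theorem 3 shows that one stage cannot attain the optimal order, but the trade-off between stages and draws is open. It is also natural to ask whether Theorem 1 holds on every connected graph, with the largest hitting time as the cost. A positive answer would apply to skeletons for priors that do not form an exponential family.

## Appendix

**Proof of Lemma 1** Jensen's inequality gives $\psi(h')-\psi(h)\ge(h'-h)^\top E_{\pi_h}S$. By (1.3), therefore,

$$|\psi(h')-\psi(h)|\le Q\|h'-h\|_1. \tag{A.1}$$

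For $v\in V$, let $z_v\in[-1,2]^r$ have coordinates $-1+3v_i/(L-1)$. Let

$$F_v(h)=\psi(h)+\tfrac Q2|h-z_v|^2,$$

and let $h_v^*$ be its minimizer over $\mathcal H$.

*Step 1: approximate minimization.* We combine centerpoint cuts with multiplicative weights, as in noisy binary search (Karp and Kleinberg, 2007), and finish with an accuracy certificate in the manner of Nemirovski et al. (2010). Fix $v$, and put

$$\delta'=\delta/k,\qquad J=\lceil6rQ/\delta'\rceil,\qquad n_0=\lceil r\log(J+1)\rceil,\qquad n=4(r+1)n_0 .$$

Give weight one to each point of the grid $\mathcal H\cap J^{-1}\mathbb Z^r$. For $t=1,\dots,n$, choose $y_t\in\mathcal H$ so that every closed half-space containing $y_t$ carries at least a fraction $1/(r+1)$ of the current weight. Such a point exists by the centerpoint theorem (Rado, 1946). Draw $X_t\sim\pi_{y_t}$, set $G_t=S(X_t)+Q(y_t-z_v)$, and halve the weight of every grid point $h$ with $G_t^\top(h-y_t)\ge0$.

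The final total weight is at most $(J+1)^re^{-n/(2r+2)}\le e^{-n_0}$. So every grid point has been halved at least $n_0$ times.

Let $\Xi$ be the set of probability vectors on $\{1,\dots,n\}$ with entries at most $1/n_0$. Since $E\|G_t\|_1\le3rQ$, we have $\sum_t\|G_t\|_1\le nJ$ except with probability $\delta'/2$. On this event, rounding to the grid shows that for every $h\in\mathcal H$ there is a $\xi\in\Xi$ with

$$\sum_t\xi_tG_t^\top(h-y_t)\ge-n/n_0. \tag{A.2}$$

Choose $\xi\in\Xi$ to maximize the minimum over $h$ of the left side. By the minimax theorem for bilinear functions, this one $\xi$ satisfies (A.2) for all $h\in\mathcal H$. Put $\bar y=\sum_t\xi_ty_t$.

Let $\zeta_t=G_t^\top(h_v^*-y_t)-F_v(h_v^*)+F_v(y_t)$. Expanding the quadratic terms gives

$$\zeta_t=\log\frac{\pi_{h_v^*}(X_t)}{\pi_{y_t}(X_t)}-\frac Q2|h_v^*-y_t|^2 .$$

Thus $E(e^{\zeta_t^+}\mid\text{past})\le2$, and $P(\sum_t\zeta_t^+>2n)\le e^{-n}\le\delta'/2$. Outside the two exceptional events, convexity and (A.2) yield

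$$F_v(\bar y)-F_v(h_v^*)\le\sum_t\xi_t\{\zeta_t-G_t^\top(h_v^*-y_t)\}\le3n/n_0=12(r+1)=:c_0 .$$

Obtain $h_v$ from $\bar y$ by setting coordinate $i$ to 0 if $v_i=0$, and to 1 if $v_i=L-1$. By (A.1), this does not increase $F_v$. Doing this for every $v$ takes $kn\le Ck\log(Q/\delta)$ draws, and with probability at least $1-\delta$,

$$F_v(h_v)\le F_v(h_v^*)+c_0\qquad\text{for all }v. \tag{A.3}$$

*Step 2: covering.* The multilinear interpolant of $v\mapsto h_v$ maps each face of $[0,L-1]^r$ into the corresponding face of $\mathcal H$. By the Poincaré–Miranda theorem it is onto $\mathcal H$. It maps the unit cube with vertex set $\sigma$ into $\Delta_\sigma$, so these sets cover $\mathcal H$.

*Step 3: variation on a cell.* Assume (A.3). Strong convexity gives $F_v(h)\ge F_v(h_v^*)+\frac Q2|h-h_v^*|^2$ on $\mathcal H$. This implies $|h_v-h_v^*|\le\sqrt{2c_0/Q}$. Adding the inequalities for two sites also gives $|h_u^*-h_v^*|\le|z_u-z_v|$. Hence $\Delta_\sigma$ has diameter at most $c_1/\sqrt Q$, where $c_1=\sqrt r+2\sqrt{2c_0}$.

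Put $g_v=Q(z_v-h_v)$, and let $g_\sigma$ be the value of $g_v$ at the lowest vertex of $\sigma$. Then $|g_v-g_\sigma|\le2c_1\sqrt Q$ for $v\in\sigma$. For $v\in\sigma$ and $h\in\Delta_\sigma$, (A.3) gives

$$\psi(h)-\psi(h_v)\ \ge\ g_v^\top(h-h_v)-\tfrac Q2|h-h_v|^2-c_0\ \ge\ g_\sigma^\top(h-h_v)-3c_1^2-c_0 .$$

The convex function $\psi(h)-g_\sigma^\top h$ attains its maximum over $\Delta_\sigma$ at one of the $h_v$. The lemma follows with $C_0=c_0+3c_1^2$. $\square$

**Proof of Lemma 2** For $h\in\Delta_\sigma$, let $u_h=\nu_h/\sum_{v\in\sigma}\nu_{h_v}$. Since $h$ is a convex combination of the $h_v$, we have $0\le u_h\le1$. Fix $v_0\in\sigma$ and put $d_v=Z(h_v)/Z(h_{v_0})$. As in (1.1),

$$Z(h)/Z(h_{v_0})=\sum_{v\in\sigma}d_vE_{\pi_{h_v}}u_h. \tag{A.4}$$

Estimate each $d_v$ by a comparison of order $n$, and each expectation by an average of $n$ draws.

For $t>0$, the condition $t<u_h(x)$ is equivalent to

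$$\log t+\log\sum_v\nu_{h_v}(x)<h^\top(S(x)-g_\sigma).$$

So $\{u_h\}$ is a VC-subgraph class with envelope 1 and index bounded in terms of $r$. For such a class, the expected supremum of the difference between the empirical and true means is at most $C/\sqrt n$ (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1).

Let $\eta\le1$. By the bounded differences inequality and (3.1), some $n\le C\eta^{-2}\log(1/\delta)$ makes every average accurate to $\eta$, uniformly in $h$, and every $\log\hat d_v$ accurate to $\eta$, with probability at least $1-\delta$. On a good skeleton, $\sum_vd_v$ is at most $2^re^{C_0}$ times the left side of (A.4). So for small $\eta$, the logarithm of the estimate of (A.4) is in error by at most $C\eta$, uniformly on $\Delta_\sigma$.

Add $g_\sigma^\top h-A(h)$ to this logarithm, and let $y$ maximize the sum over $\Delta_\sigma$. Taking $\eta$ to be a small multiple of $\epsilon$ completes the proof. $\square$

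**Proof of the lower bound in Theorem 2** Choose $\beta$ so that $(\sum_{i\in\mathbb Z}e^{-\beta i^2/2})^r\le8/7$. In this proof let $L=\lfloor\sqrt{Q/\beta}\rfloor$, and take the parameter space to be $V=\{0,\dots,L-1\}^r$. Let

$$p_h(j)\propto\exp(-\beta|j-Lh|^2/2).$$

This is a family (1.2) with $S(j)=\beta Lj\in[0,Q]^r$, so (1.3) holds for every likelihood. Let $j_h$ be a site nearest to $Lh$. Since $\|Lh-j_h\|_\infty\le1$,

$$p_h(j)\le Ce^{-\|j-j_h\|_1},\qquad\text{and also}\qquad p_{x/L}(x)\ge7/8\ \text{ for }x\in V. \tag{A.5}$$

Put $a=5\epsilon\le1$. For $x\in V$, define $\phi_x\colon V\to[0,a]$ by

$$\phi_x(j)=\begin{cases}a\,(1-4|j-x|/L)_+,&r=1,\\[2pt] a\,\{1-\log(1+\|j-x\|_\infty)/\log L\},&r=2,\\[2pt] a\,I(j=x),&r\ge3.\end{cases}$$

We compare the likelihood $\ell\equiv1$ with the likelihoods $\ell_x=e^{\phi_x}$. Let $P_0$ and $P_x$ be the corresponding laws of the whole run. Write $\operatorname{ave}_x$ for the average over $x\in V$.

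*No answer is right for many $x$.* We have $\phi_x(j)\le a/2$ when $\|j-x\|_\infty\ge R$, where $R=L/8$ if $r=1$ and $R=\sqrt L$ otherwise. Under $\ell_x$, Jensen's inequality and (A.5) give $\log m_{x/L}\ge7a/8$.

Suppose that $\|j_h-x\|_\infty\ge R+\sqrt L$. For large $L$, (A.5) shows that $p_h$ gives mass at most $1/8$ to the set $\{\phi_x>a/2\}$. Hence

$$\log m_h\le a/2+(e^{a/2}-1)/8\le5a/8 .$$

Since $a/4>\epsilon$, reporting this $h$ is a failure. Let $E_x$ be the event that the reported point is a success for $\ell_x$. Counting the sites $x$ near $j_{\hat h}$ gives, for large $L$,

$$\operatorname{ave}_xP_0(E_x)\le\tfrac12\ \text{ for all }r,\qquad\operatorname{ave}_xP_0(E_x)\le(5/\sqrt L)^r\ \text{ for }r\ge2. \tag{A.6}$$

*No draw is informative about many $x$.* For neighbors $j$ and $j'$,

$$\operatorname{ave}_x\{\phi_x(j)-\phi_x(j')\}^2\le C\epsilon^2/\Lambda_r(Q). \tag{A.7}$$

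This is immediate for $r\ne2$. For $r=2$, the difference is at most $a/\{\max(1,\|j-x\|_\infty)\log L\}$, and at most $8t$ sites lie at distance $t$ from $j$. So the sum of the squares is at most $Ca^2/\log L$, which gives (A.7). By Minkowski's inequality along a path, (A.7) extends to arbitrary $j$ and $j'$ with an extra factor $\|j-j'\|_1^2$.

Let $\pi_h^x$ be the posterior under $\ell_x$. The sum of the two Kullback–Leibler divergences between $p_h$ and $\pi_h^x$ equals $\int_0^1\operatorname{Var}_t(\phi_x)\,dt$, where the variance is taken under the density proportional to $e^{t\phi_x}p_h$. That density is at most $e\,p_h$. By (A.5) and (A.7), for every $h$,

$$\operatorname{ave}_x\big\{\mathrm{KL}(p_h\|\pi_h^x)+\mathrm{KL}(\pi_h^x\|p_h)\big\}\le e\sum_jp_h(j)\operatorname{ave}_x\{\phi_x(j)-\phi_x(j_h)\}^2\le\frac{C\epsilon^2}{\Lambda_r(Q)}. \tag{A.8}$$

*Conclusion.* Let $N$ be the number of draws. The chain rule gives

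$$\mathrm{KL}(P_0\|P_x)=E_0\sum_{t\le N}\mathrm{KL}(p_{h_t}\|\pi_{h_t}^x).$$

The law $P_0$ does not depend on $x$, so (A.8) gives

$$\operatorname{ave}_x\mathrm{KL}(P_0\|P_x)\le C\epsilon^2E_0N/\Lambda_r(Q).$$

On the other hand, $P_x(E_x^c)\le\delta$, so the data processing inequality gives

$$\mathrm{KL}(P_0\|P_x)\ge P_0(E_x^c)\log(1/\delta)-\log2 .$$

By (A.6), the average of the right side is at least $\frac12\log(1/\delta)-\log2$. This is at least $\frac16\log(1/\delta)$, because $\delta\le1/8$. Comparing the two bounds completes the proof. $\square$

**Proof of Theorem 3** Use the same priors and likelihoods, which satisfy $1\le\ell\le e^{5\epsilon}$. With a fixed design, the law of $(N,h_1,\dots,h_N)$ is the same under $P_0$ and every $P_x$. We may therefore apply (A.8) to the divergence in the other direction, obtaining

$$\operatorname{ave}_x\mathrm{KL}(P_x\|P_0)\le C\epsilon^2EN/\Lambda_r(Q).$$

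By data processing, $\mathrm{KL}(P_x\|P_0)\ge(1-\delta)\log\{1/P_0(E_x)\}-\log2$. Jensen's inequality and (A.6) then give

$$\operatorname{ave}_x\mathrm{KL}(P_x\|P_0)\ge\tfrac78\,r\log(\sqrt L/5)-\log2\ge c\log Q$$

for large $Q$. The theorem follows. $\square$
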